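\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\newtheorem*{definition*}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{Top-k Combinatorial Bandits without Hadamard Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{top-$k$ bandit with full-bandit feedback}, an agent plays $k$ of $n$
arms at a time and sees nothing but their total reward. \citet{RM} bound the
number of samples needed to find the best $k$ arms, using an estimator built from
Hadamard matrices. We give a simpler proof, in which the arms are shuffled and
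dealt into hands of size $k$, and each arm is credited with the reward of its
hand. A single identity about random subsets controls both the mean and the noise
of these credits, for every $k\le n/2$. The bound as originally printed is false:
it lacks a term of order $k/\Delta^2$, where $\Delta$ is the smallest gap, and its
$\log\log$ term is misplaced. We prove the corrected bound, for the original
estimator as well as for ours, and show that no algorithm can avoid either
correction. The same identity gives a short proof of a regret bound that implies
theirs.
\end{abstract}

\noindent\textbf{Keywords:} Top-k Bandits, Full-Bandit Feedback, Random Subsets,
Sample Complexity, Regret

\section{Introduction}

An agent facing a multi-armed bandit learns about $n$ unknown reward distributions
by sampling them. It may be judged by its \emph{sample complexity}, the time it
needs to name the best action, or by its \emph{regret}, the reward it loses while
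learning. In the top-$k$ problem an action is a set of $k$ arms. Under
\emph{full-bandit} feedback the agent is told only the total reward of the set,
and must work out which arms were responsible for it.

\citet{RM} solve this problem with the \emph{Combinatorial Successive Accepts and
Rejects} (CSAR) algorithm. In terms of the gaps $\Delta_i$ of
Section~\ref{sc:prelim}, their main theorem (Theorem~3) states that CSAR uses
\begin{equation}\label{eq:printed}
O\bigg(\sum_{i=1}^n\Big(\frac{1}{\Delta_i^2}\log\frac n\delta
+\log\log\frac1{\Delta_i}\Big)\bigg)
\end{equation}
samples at confidence $1-\delta$. Their estimator, EST1, plays two subsets for each
row of a Hadamard matrix of order $2k$, treats the first row separately, and
inverts the matrix to recover the means. No such matrix exists for odd $k>1$, and
existence for all even $k$ is the open Hadamard conjecture \citep[see][]{Egan}.
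Their Remark~2 passes to a matrix of larger order, but does not bound that order.

In this work we show that no matrix is needed. To rank the arms it is enough to
know their means up to a common shift, and the reward of a \emph{random} set
containing an arm already gives this information. We only have to draw the set
from a pool at least twice its size. The proof consists of
Lemmas~\ref{lem:subset}--\ref{lem:race} and a geometric sum, and it uses nothing
beyond Hoeffding's lemma and the Chernoff bound.

We do not prove (\ref{eq:printed}) literally, because it is false. It needs two
corrections. The first is typographical: the $\log\log$ term must also be
multiplied by $1/\Delta_i^2$, as it is in their Lemma~4. The second is substantial.
Their proof counts the plays of undecided arms and divides by $k$, which fails once
fewer than $k$ arms are undecided. Separating the last two arms takes order
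$k/\Delta^2$ samples, where $\Delta=\min_i\Delta_i$, and as a result every correct
algorithm exceeds (\ref{eq:printed}) by a factor $\Omega(k)$ on some instances.
Theorem~\ref{thm:main} is (\ref{eq:printed}) with these two corrections, and
Section~\ref{sc:lower} shows that both are forced. The theorem also covers CSAR with
EST1. Finally, we adapt the dealing rule to regret minimization.

\subsection{Related Work}

\paragraph{Multiple Arms Identification.}
Successive elimination was analyzed by \citet{EMM}, and \citet{BWV} combine accepts
and rejects to find several arms. The phases and thresholds we use are those of
CSAR. We phrase its tests by counting pairwise wins, as racing algorithms do
\citep{MM,HI,KK}. Lemma~\ref{lem:race} is the standard argument for such
algorithms, and it spares us any comparison of empirical and true order statistics.

\paragraph{Combinatorial Bandits.}
Apart from \citet{RM}, the closest work is the DART algorithm of \citet{DART}. The
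idea of splitting a random permutation into groups and crediting each arm with its
group's reward is theirs. It resembles Borda counting in ranking \citep{SW}. DART is
analyzed for non-linear rewards, and its bound on the number of shuffles needed to
decide arm $i$ is of order at least $k^2/\Delta_i^2$, whereas
Theorem~\ref{thm:main} requires $k/\Delta_i^2$. What we add is the rule that a hand
never exceeds half of the pool, and the observation that for sums this rule gives a
signal of order $\Delta_i$ against noise of order $\sqrt k$. \citet{DKC} treat
general action sets, and note that the top-$k$ case reduces to exploration with
single arms. The direct way to do so, comparing two sets that differ in one arm,
loses a factor $k$ in the sum over the arms. Both their paper and the survey of
\citet{KHS} quote the bound for CSAR without the term $k/\Delta^2$.

\paragraph{Lower Bounds.}
Our lower bound applies the usual change of measure \citep{KCG}; see \citet{Fiez}
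for its general form in linear bandits. The need for an iterated logarithm goes back
to \citet{Farrell}; see also \citet{CL}.

\section{Preliminaries}\label{sc:prelim}

We use the model of \citet{RM}. Arm $i\in[n]$ pays its mean $\theta_i$ plus
1-subgaussian noise, independently across arms and rounds. A \emph{sample} is the
total payment of $k$ distinct arms chosen by the agent. For any set $S$ write
$\mu_S=\sum_{i\in S}\theta_i$. For the analysis we number the arms so that
$\theta_1\ge\dots\ge\theta_n$, and we call the arms of $S^*=[k]$ optimal. The regret
of playing $S_1,\dots,S_T$ is $R=\E\sum_{s\le T}(\mu_{S^*}-\mu_{S_s})$. The gaps are
\[
\Delta_i=\theta_i-\theta_{k+1}\quad(i\le k),\qquad
\Delta_i=\theta_k-\theta_i\quad(i>k),\qquad \Delta=\min_i\Delta_i .
\]
They satisfy
\begin{equation}\label{eq:swap}
\theta_i-\theta_j\le\Delta_i+\Delta_j\qquad\text{for } i\le k<j .
\end{equation}
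As in the original paper, $k\le n/2$. We also take all $\Delta_i\le1$. This excludes
no case of (\ref{eq:printed}), since $\log\log(1/\Delta_i)$ is defined only for
$\Delta_i<1$; see also Remark~2. By (\ref{eq:swap}), the means lie in an interval of
length $2$.

A random variable $Y$ has \emph{proxy} $v$ if
$\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2v/2}$ for all real $\lambda$. In that case
$aY$ has proxy $a^2v$, and $\Pr[|Y-\E Y|>\epsilon]\le2e^{-\epsilon^2/(2v)}$. We use
two standard facts.
\begin{itemize}
\item A variable confined to an interval of length $2$ has proxy $1$
\citep{Hoeffding}.
\item Proxies add: if $Y$ has proxy $v$ conditionally on $W$, and $\E[Y\mid W]$ has
proxy $w$, then $Y$ has proxy $v+w$ by the tower rule. In particular they add over
independent summands, so a sample of a fixed set has proxy $k$.
\end{itemize}

\subsection{Random Subsets}

The next lemma takes the place of the Hadamard matrix. Its second part is a
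classical fact about sampling without replacement \citep{Hoeffding,Serfling}, which
we deduce from the first part.

\begin{lemma}\label{lem:subset}
Let $S$ be a uniformly random $q$-subset of a set $\cP$ of $p>q$ arms. If $q\ge1$,
then for every $i\in\cP$,
\begin{equation}\label{eq:key}
\E[\mu_S\mid i\in S]=\alpha\theta_i+\beta,\qquad\text{where}\quad
\alpha=\frac{p-q}{p-1},\quad \beta=\frac{q-1}{p-1}\,\mu_{\cP}.
\end{equation}
Moreover, $\mu_S$ has proxy $q$ for every $q\ge 0$.
\end{lemma}

\begin{proof}
Given $i\in S$, every other arm is in $S$ with probability $\frac{q-1}{p-1}$. So the
conditional mean is $\theta_i+\frac{q-1}{p-1}(\mu_{\cP}-\theta_i)$, which is
(\ref{eq:key}).

For the proxy we induct on $q$, the case $q=0$ being trivial. Draw $S$ by choosing a
uniform arm $I$ and then a uniform $(q-1)$-subset of the rest. Given $I$, the sum
$\mu_S$ has proxy $q-1$ by induction. Its conditional mean $\alpha\theta_I+\beta$
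has proxy $1$, since $0\le\alpha\le1$. These proxies add to $q$.
\end{proof}

\section{Successive Accepts and Rejects with Random Hands}

We first describe the estimator, then recall the algorithm that calls it, and then
bound the sample complexity and the regret.

\subsection{Estimation Algorithm}

An estimator receives a pool $\cP$ of $p\ge2k$ arms and parameters
$\epsilon,\delta\in(0,1)$. We ask it to find the means only up to a shift.

\begin{definition*}
An estimator is \emph{good} if it uses at most
$34\,p\,\epsilon^{-2}\log\frac{2n}\delta$ samples and, for some number $c$ that need
not be known,
\begin{equation}\label{eq:good}
\Pr\big[\,|\hat\theta_i-\theta_i-c|\le\epsilon\text{ for all }i\in\cP\,\big]
\ge1-\delta .
\end{equation}
\end{definition*}

Our estimator, DEAL, repeatedly shuffles the pool and cuts it into consecutive hands
of $k$ arms. If the last hand is short, it is completed with the first arms of the
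shuffled order, which get no second credit.

\begin{algorithm}[ht]
\caption{DEAL$(\cP,\epsilon,\delta)$}
$p=|\cP|$;\quad $\alpha=\frac{p-k}{p-1}$;\quad
$m=\big\lceil\frac{16k}{\epsilon^2}\log\frac{2n}{\delta}\big\rceil$\\
\For{$s=1,\dots,m$}{
Shuffle $\cP$ uniformly and cut it into $\lceil p/k\rceil$ hands of $k$ arms\\
Sample each hand once, and credit each arm with the reward of its hand
}
\Return $\hat\theta_i=(\text{average credit of arm } i)/\alpha$ for $i\in\cP$
\end{algorithm}

\begin{lemma}\label{lem:deal}
DEAL is good.
\end{lemma}

\begin{proof}
In each shuffle, the companions of arm $i$ form a uniform $(k-1)$-subset of
$\cP\setminus\{i\}$. By Lemma~\ref{lem:subset}, the credit of $i$ has mean
$\alpha\theta_i+\beta$. It has proxy $2k$, since the companions contribute $k-1$ and
the noise contributes $k$. The shuffles are independent, and $p\ge2k$ gives
$\alpha\ge\frac12$. So $\hat\theta_i$ has mean $\theta_i+\beta/\alpha$ and proxy
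$8k/m$, and
\[
\Pr\big[|\hat\theta_i-\theta_i-\beta/\alpha|>\epsilon\big]
\le2e^{-m\epsilon^2/(16k)}\le\delta/n .
\]
A union bound gives (\ref{eq:good}). The number of samples is
$m\lceil p/k\rceil\le2pm/k\le34\,p\,\epsilon^{-2}\log\frac{2n}\delta$.
\end{proof}

\subsection{Main Algorithm}

CSAR keeps a set $\cA$ of accepted arms and a set $\cN$ of undecided arms, which
compete for the remaining $\kappa=k-|\cA|$ places. Each phase halves the accuracy
parameter, estimates the undecided arms afresh, and decides those whose status has
become clear.

\begin{algorithm}[ht]
\caption{CSAR \citep{RM}, with a padded pool}\label{alg:csar}
$\cN=[n]$;\quad $\cA=\emptyset$;\quad $t=1$\\
\While{$|\cA\cup\cN|>k$}{
$\kappa=k-|\cA|$;\quad $\epsilon_t=2^{-t}$;\quad
$\delta_t=\frac{6\delta}{\pi^2t^2}$\\
Let $\cP$ be $\cN$, padded with arbitrary other arms to size $2k$ if $|\cN|<2k$\\
Run the estimator on $(\cP,\epsilon_t,\delta_t)$\\
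For $i,j\in\cN$, say that $i$ \emph{beats} $j$ if
$\hat\theta_i-\hat\theta_j>2\epsilon_t$\\
Accept every arm that beats at least $|\cN|-\kappa$ arms\\
Reject every arm that is beaten by at least $\kappa$ arms\\
Add the accepted arms to $\cA$, remove both kinds from $\cN$, and set $t=t+1$
}
\Return $\cA\cup\cN$
\end{algorithm}

\paragraph{Remark 1.}
The original tests compare $\hat\theta_i$ with the $k$th and $(k+1)$st largest
estimates in $\cA\cup\cN$. Accepted arms get no new estimates, and when they are
ranked first those tests coincide with the ones above. Padding is needed for EST1
too, since it works on blocks of $2k$ arms.

\begin{lemma}\label{lem:race}
Suppose that the estimator satisfies (\ref{eq:good}). With probability at least
$1-\delta$, each time the loop condition is tested we have
\[
\cA\subseteq S^*\subseteq\cA\cup\cN
\qquad\text{and}\qquad
\Delta_i\le8\epsilon_t\ \text{ for all } i\in\cN .
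\]
In particular, on this event CSAR can return only $S^*$.
\end{lemma}

\begin{proof}
Since $\sum_t\delta_t=\delta$, with probability at least $1-\delta$ the event in
(\ref{eq:good}) occurs in every phase. The shift $c$ cancels in differences. So in
phase $t$, arm $i$ beats arm $j$ only if $\theta_i>\theta_j$, and it does so whenever
$\theta_i-\theta_j>4\epsilon_t$.

The claims hold for $t=1$. If they hold for $t$, then $\cN$ has $\kappa$ optimal and
$|\cN|-\kappa$ sub-optimal arms. A sub-optimal arm can beat only the other
sub-optimal arms, so it is not accepted. An optimal arm can be beaten only by the
other optimal arms, so it is not rejected. An arm with
$\Delta_i>4\epsilon_t=8\epsilon_{t+1}$ either beats all the sub-optimal arms of $\cN$
or is beaten by all the optimal ones, so it leaves $\cN$.
\end{proof}

\subsection{Sample Complexity}

We can now prove the corrected form of (\ref{eq:printed}). For $0<x\le1$ let
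\[
h(x)=\frac1{x^2}\Big(\log\frac n\delta+\log\log_2\frac8x\Big).
\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\Delta>0$. With probability at least $1-\delta$, CSAR with
any good estimator returns $S^*$ after at most
\begin{equation}\label{eq:main}
M=O\Big(\sum_{i=1}^nh(\Delta_i)+k\,h(\Delta)\Big)
\end{equation}
samples, where the implied constant is absolute. In particular this holds for DEAL,
for every $k\le n/2$.
\end{theorem}

Note that the second term can be dropped whenever
$k/\Delta^2=O(\sum_i1/\Delta_i^2)$ (Claim~\ref{cl:absorb}), for example when $k=O(1)$
or when all gaps are equal. In all cases $M=O(n\,h(\Delta))$, which is the bound
$O(\frac n{\Delta^2}\log\frac n\delta)$ in the summary table of \citet{RM} up to the
$\log\log$ term.

\begin{proof}
The pool has at most $|\cN|+2k$ arms, so phase $t$ uses at most $(|\cN|+2k)w_t$
samples, where $w_t=34\cdot4^t\log(2n/\delta_t)$. On the event of
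Lemma~\ref{lem:race}, arm $i$ is undecided only in phases $t\le\log_2(8/\Delta_i)$.
Every phase has an undecided arm, so the run ends by phase $\log_2(8/\Delta)$ and
returns $S^*$. Hence
\[
M\le\sum_{i=1}^n\ \sum_{t\le\log_2(8/\Delta_i)}w_t
\;+\;2k\sum_{t\le\log_2(8/\Delta)}w_t .
\]
Since $w_{t+1}\ge4w_t$, the sum of $w_t$ over $t\le\log_2(8/x)$ is at most $\frac43$
times its last term, which is $O(h(x))$.
\end{proof}

\paragraph{Remark 2.}
Theorem~\ref{thm:main} also applies to the original estimator, under its standing
assumption that there is a $\pm1$ matrix $H$ of order $2k$ with $H^\top H=2kI$ and
first row all ones. We repeat the computation of \citet{RM} to check that EST1 is
good. It covers the pool by $\lceil p/(2k)\rceil$ blocks of $2k$ arms. In a block
with mean vector $\theta$, each entry of $H\theta$ is a sum or difference of the means
of two $k$-sets, and each of these sets is sampled
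$m=\lceil2\epsilon^{-2}\log(2p/\delta)\rceil$ times. This gives $Z=H\theta+\xi$,
where the entries of $\xi$ are independent and centered with proxy $2k/m$. The
estimate is
\[
H^\top Z/(2k)=\theta+H^\top\xi/(2k),
\]
whose entries have proxy $1/m$. So (\ref{eq:good}) holds with $c=0$, using at most
$4pm\le12\,p\,\epsilon^{-2}\log\frac{2n}\delta$ samples. No bound on the means was
used. Thus for EST1, Lemma~\ref{lem:race} and Theorem~\ref{thm:main} hold for
arbitrarily large gaps, with each gap replaced by its minimum with $1$.

\subsection{Regret}

To keep the regret small, every sample should contain the accepted arms and avoid the
rejected ones. \citet{RM} introduce a second estimator, EST2, which estimates the
accepted arms separately in order to subtract them. For us the accepted arms only
change the shift $c$, so no such step is needed.

We modify DEAL as follows. The pool is $\cN$ itself, without padding. With $p=|\cN|$,
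the hands have size $q=\min\{\kappa,p-\kappa\}$, and we put $\alpha=\frac{p-q}{p-1}$
and keep the same $m$. If $q=\kappa$, a hand $S$ lists the arms to play: we sample
$\cA\cup S$ and credit the reward to the arms of $S$. Otherwise it lists the arms to
leave out: we sample $\cA\cup(\cN\setminus S)$ and credit \emph{minus} the reward to
the arms of $S$. Once CSAR stops, we play its output for the remaining rounds.

The hands are never empty. Indeed, $p>\kappa$ by the loop condition. Also, only the
$\kappa$ highest estimates can be accepted, and a phase that accepts all of them
rejects all the others and ends the run, so $\kappa\ge1$ in every phase.

In both cases the credit is $\mu_S+b$ plus noise of proxy $k$, where $b=\mu_{\cA}$ or
$b=-\mu_{\cA\cup\cN}$ is the same for all hands. As $q\le k$ and $p\ge2q$,
Lemma~\ref{lem:subset} shows as before that $\hat\theta_i$ has mean
$\theta_i+(\beta+b)/\alpha$ and proxy $8k/m$. So (\ref{eq:good}) holds, and with it
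Lemma~\ref{lem:race}.

\begin{theorem}\label{thm:regret}
For any horizon $T\ge2$, CSAR with the modified DEAL and $\delta=1/T$ has regret
\[
R=O\Big(k\log T\sum_{i=1}^n\frac1{\Delta_i}\Big)
\qquad\text{and}\qquad
R=O\big(k\sqrt{nT\log T}\big).
\]
\end{theorem}

Note that Theorem~6 of \citet{RM}, stated for EST2, has
$(\theta_i-\theta_{k+i})/\Delta^2$ in place of $1/\Delta_i$ for $i\le k$. That
quantity is at least $1/\Delta$, so our first bound is at least as strong. The second
bound is that of their Corollary~8.

\begin{proof}
A round costs at most $2k$, which gives both bounds if $T<n$. Let $T\ge n$. The
failure of the event of Lemma~\ref{lem:race} contributes at most $2kT\delta=2k$, so
assume that this event occurs.

A set played in phase $t$ consists of $\cA$ and $\kappa$ arms of $\cN$, and so does
$S^*$. The two sets therefore differ by at most $q$ swaps within $\cN$. Each swap costs
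at most $16\epsilon_t$, by (\ref{eq:swap}) and Lemma~\ref{lem:race}. The phase has at
most $2pm/q$ rounds, and $m=O(k\epsilon_t^{-2}\log T)$ because $n,t\le T$. Its regret
is thus at most $32\,pm\epsilon_t$, which is $O(k2^t\log T)$ per undecided arm. Arm $i$
is undecided only while $2^t\le8/\Delta_i$, and summing gives the first bound.

For the second bound, the phases with $\epsilon_t\ge\epsilon$ cost
$O(nk\epsilon^{-1}\log T)$ in total, and all later rounds cost at most
$16k\epsilon T$. Take $\epsilon=\sqrt{n\log T/T}$.
\end{proof}

The table compares the bounds, with logarithmic factors omitted.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & Sample complexity & Regret\\
\hline
\citet{RM}, as printed & $\sum_i\frac1{\Delta_i^2}$ &
$k\big(\sum_{i\le k}\frac{\theta_i-\theta_{k+i}}{\Delta^2}
+\sum_{i>k}\frac1{\Delta_i}\big)$\\
Theorems~\ref{thm:main} and~\ref{thm:regret} &
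$\sum_i\frac1{\Delta_i^2}+\frac k{\Delta^2}$ & $k\sum_i\frac1{\Delta_i}$\\
Lower bound (Theorem~\ref{thm:lower}) &
$\sum_i\frac1{\Delta_i^2}+\frac k{\Delta^2}$ & --\\
\hline
\end{tabular}
\end{center}

\section{Lower Bound}\label{sc:lower}

This section explains why (\ref{eq:printed}) had to be corrected. It plays no part in
the proof of Theorem~\ref{thm:main}. Here all arms are Gaussian with variance $1$. We
call an algorithm \emph{$\delta$-correct} if, on every such instance with gaps at most
$1$, it returns a sub-optimal set with probability at most $\delta$.

\begin{theorem}\label{thm:lower}
Let $\delta<\frac14$, and consider an instance with $0<\Delta_i\le\frac14$ for all $i$.
If a $\delta$-correct algorithm returns $S^*$ within $M$ samples with probability at
least $1-\delta$, then
\[
M\ge\frac12\max\Big\{\sum_{i=1}^n\frac1{\Delta_i^2},\ \frac k{\Delta^2}\Big\}
\log\frac1{4\delta}.
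\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, shows that arm $i$ must appear in order
$k/\Delta_i^2$ samples. A sample serves $k$ arms, but it serves each of them only
once, and these two limits give the two terms. Thus (\ref{eq:main}) is optimal up to
logarithmic factors on every such instance.

For a counterexample to (\ref{eq:printed}), take $n=2k\ge8$, $\delta=1/n$, and
\[
\theta_1=\dots=\theta_{k-1}=\tfrac18,\qquad
\theta_k=-\theta_{k+1}=\tfrac1{2n},\qquad
\theta_{k+2}=\dots=\theta_n=-\tfrac18 .
\]
Two gaps equal $1/n$ and the others lie in $[\frac18,\frac14]$. So (\ref{eq:printed})
is $O(n^2\log n)$, even with its $\log\log$ term corrected. Theorem~\ref{thm:lower}
requires $M\ge\frac14n^3\log\frac n4$.

The position of the $\log\log$ term is forced as well. For $n=2$ and fixed $\delta$,
(\ref{eq:printed}) reads $O(1/\Delta^2)$, which Claim~\ref{cl:lil} rules out.

\section{Discussion and Conclusions}

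The sample complexity of top-$k$ identification with full-bandit feedback follows from
the identity (\ref{eq:key}) and a standard elimination argument. The slope $\alpha$ in
that identity is at least $\frac12$, which preserves the gaps, and at most $1$, which
keeps the noise of a random hand at the level of the reward noise. Since only
differences of means matter, the same argument handles accepted arms and bounds the
regret.

Hadamard matrices, where they exist, keep two advantages. They give better constants,
and they cancel the other arms exactly, so they need no bound on the spread of the
means. For gaps below $1$, the range of the original theorem, shuffling achieves the
same order of sample complexity.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{DART}
M.~Agarwal, V.~Aggarwal, C.~J. Quinn, and A.~K. Umrawal.
DART: Adaptive accept reject for non-linear top-$K$ subset identification.
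arXiv:2011.07687. Conference version in \emph{AAAI}, 2021.

\bibitem[Bubeck et~al.(2013)]{BWV}
S.~Bubeck, T.~Wang, and N.~Viswanathan.
Multiple identifications in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem[Chen and Li(2015)]{CL}
L.~Chen and J.~Li.
On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

\bibitem[Du et~al.(2021)]{DKC}
Y.~Du, Y.~Kuroki, and W.~Chen.
Combinatorial pure exploration with full-bandit or partial linear feedback.
In \emph{AAAI}, 2021.

\bibitem[Egan et~al.(2026)]{Egan}
R.~Egan, I.~Kotsireas, S.~London, and P.~\'O~Cath\'ain.
Recent progress in the construction of Hadamard matrices. arXiv:2610.27175, 2026.

\bibitem[Even-Dar et~al.(2006)]{EMM}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and
reinforcement learning problems. \emph{JMLR}, 7:1079--1105, 2006.

\bibitem[Farrell(1964)]{Farrell}
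R.~H. Farrell.
Asymptotic behavior of expected sample size in certain one sided tests.
\emph{Annals of Mathematical Statistics}, 35:36--72, 1964.

\bibitem[Fiez et~al.(2019)]{Fiez}
T.~Fiez, L.~Jain, K.~Jamieson, and L.~Ratliff.
Sequential experimental design for transductive linear bandits.
In \emph{NeurIPS}, 2019.

\bibitem[Heidrich-Meisner and Igel(2009)]{HI}
V.~Heidrich-Meisner and C.~Igel.
Hoeffding and Bernstein races for selecting policies in evolutionary direct policy
search. In \emph{ICML}, 2009.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kaufmann et~al.(2016)]{KCG}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{JMLR}, 17, 2016.

\bibitem[Kaufmann and Kalyanakrishnan(2013)]{KK}
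E.~Kaufmann and S.~Kalyanakrishnan.
Information complexity in bandit subset selection. In \emph{COLT}, 2013.

\bibitem[Kuroki et~al.(2021)]{KHS}
Y.~Kuroki, J.~Honda, and M.~Sugiyama.
Combinatorial pure exploration with full-bandit feedback and beyond: Solving
combinatorial optimization under uncertainty with limited observation.
arXiv:2012.15584, 2021.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Maron and Moore(1997)]{MM}
O.~Maron and A.~W. Moore.
The racing algorithm: Model selection for lazy learners.
\emph{Artificial Intelligence Review}, 11:193--225, 1997.

\bibitem[Rejwan and Mansour(2020)]{RM}
I.~Rejwan and Y.~Mansour.
Top-$k$ combinatorial bandits with full-bandit feedback.
In \emph{ALT}, PMLR 117:752--776, 2020.
Statements are quoted and numbered as in arXiv:1905.12624.

\bibitem[Serfling(1974)]{Serfling}
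R.~J. Serfling.
Probability inequalities for the sum in sampling without replacement.
\emph{Annals of Statistics}, 2:39--48, 1974.

\bibitem[Shah and Wainwright(2015)]{SW}
N.~B. Shah and M.~J. Wainwright.
Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949, 2015.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower} (Lower Bound)}\label{app:lower}

Run an algorithm on two Gaussian instances with means $\theta$ and $\theta'$, cutting
it off after a fixed number of samples. Let $P$ and $Q$ be the laws of the two runs,
and let $S_1,S_2,\dots$ be the sets sampled. A sample has variance $k$, so the chain
rule for relative entropy \citep[Lemma~15.1]{LS} gives the equality in
\begin{equation}\label{eq:kl}
\E_P\sum_s\frac{(\mu_{S_s}-\mu'_{S_s})^2}{2k}=KL(P,Q)
\ge P[E]\log\frac1{Q[E]}-\log2 .
\end{equation}
The inequality holds for every event $E$ of the run. It follows from data processing
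applied to the indicator of $E$, since the binary entropy is at most $\log2$.

\begin{proof}
Cut the run off after $M$ samples, and let $M_i$ be the expected number of samples that
contain arm $i$. Form $\theta'$ by moving $\theta_i$ by $2\Delta_i$, downwards if
$i\le k$ and upwards otherwise. The new means lie in an interval of length $1$, and
$S^*$ is no longer optimal. The event $E$ that $S^*$ is returned therefore has
$P[E]\ge1-\delta$ and $Q[E]\le\delta$. By (\ref{eq:kl}), and since
$\delta\log\frac1\delta\le\log2$,
\[
\frac{2\Delta_i^2}{k}M_i\ge(1-\delta)\log\frac1\delta-\log2\ge\log\frac1{4\delta}.
\]
The theorem follows from $M\ge\frac1k\sum_iM_i$ and $M\ge\max_iM_i$.
\end{proof}

\subsection{The Iterated Logarithm}

The following is a high-probability version of the result of \citet{Farrell}, proved
by the known argument with disjoint ranges of stopping times \citep[cf.][]{CL}.

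\begin{claim}\label{cl:lil}
Let $n=2$, $k=1$, $\delta=\frac1{100}$ and $C>1$. No $\delta$-correct algorithm has
the property that, for all small $\Delta>0$, it returns arm $1$ on the means
$(\Delta,0)$ within $C/\Delta^2$ samples with probability at least $1-\delta$.
\end{claim}

\begin{proof}
Suppose that one does. Apply (\ref{eq:kl}) to the means $(\Delta,0)$ and $(0,\Delta)$.
It shows that under $(\Delta,0)$, arm $1$ is returned within $1/\Delta^2$ samples with
probability at most $(\frac12+\log2)/\log100<0.3$. So the event $E_\Delta$ that the
stopping time lies in $(1/\Delta^2,C/\Delta^2]$ has probability at least $\frac12$
under $(\Delta,0)$. Now apply (\ref{eq:kl}) to $(\Delta,0)$ and $(0,0)$, cutting off
after $C/\Delta^2$ samples. The divergence is at most $C/2$, so $E_\Delta$ has
probability at least $e^{-C}/4$ under $(0,0)$. This is impossible, because infinitely
many of the events $E_\Delta$ are pairwise disjoint.
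\end{proof}

\subsection{When the Additional Term Can Be Dropped}

\begin{claim}\label{cl:absorb}
If $k/\Delta^2\le C\sum_i1/\Delta_i^2$, then $k\,h(\Delta)\le4C\sum_ih(\Delta_i)$.
\end{claim}

\begin{proof}
Write $h(x)=L(x)/x^2$. The arms with $\Delta_i>n\Delta$ contribute at most
$1/\Delta^2$ to the sum $\sum_i1/\Delta_i^2\ge2/\Delta^2$, so the other arms carry at
least half of it. For each of those other arms,
$\log_2\frac8\Delta\le\log_2\frac8{\Delta_i}+\log_2n\le n\log_2\frac8{\Delta_i}$, and
so $L(\Delta)\le L(\Delta_i)+\log n\le2L(\Delta_i)$. Hence
\[
k\,h(\Delta)\le2C\sum_{i:\,\Delta_i\le n\Delta}\frac{L(\Delta)}{\Delta_i^2}
\le4C\sum_{i=1}^nh(\Delta_i).\qedhere
\]
\end{proof}

\end{document}
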